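# The Sparse Vector Technique Is Nearly Optimal for Every Adaptive Workload and Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparse Vector Technique (SVT) is usually regarded as a tool for streams in which few queries matter. We show that, applied to suitable linear combinations of the queries, it competes with every differentially private algorithm for linear queries. We give one interactive mechanism that answers $k$ adaptively chosen queries over a universe of size $N$. Its error is within a factor $\sqrt{\log N}\cdot\mathrm{polylog}(k,1/\delta)$ of the best $(\epsilon,\delta)$-private algorithm that is told the same queries in advance. This holds for every dataset size $n\ge 12/\epsilon$, and the power of $\log N$ cannot be lowered. Such a guarantee against adaptive analysts was known for sufficiently large datasets, with a higher power of $\log N$. For counting queries on an infinite universe, the Littlestone dimension takes the place of $\log N$.

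## 1 Introduction

SVT [Dwork et al., 2009] compares a long stream of statistics with a threshold and spends privacy mainly on those that cross it. Its best-known use is *guess-and-check*: a public model guesses each answer, SVT checks the guess, and the model is corrected when the check fails. The median mechanism [Roth and Roughgarden, 2010] and private multiplicative weights (PMW) [Hardt and Rothblum, 2010] both have this form; see also [Gupta et al., 2012].

PMW is optimal for the hardest workloads [Bun et al., 2014], but on a particular workload SVT can lose to other methods. Zhu and Wang [2020] analyzed SVT with Renyi differential privacy. They asked when it beats the Gaussian mechanism, and what should replace it when it does not. For linear queries, the strongest competitors are factorization mechanisms [Li et al., 2015, Edmonds et al., 2020] and, on small datasets, projection mechanisms [Nikolov et al., 2013, Nikolov, 2015]. These need the whole workload in advance, which can be a real advantage [Bun et al., 2017].

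Two recent papers remove this requirement for large datasets. Nikolov et al. [2026] compute a factorization online, losing roughly $\log^3N$. Nikolov and Tang [2026] make the resulting mechanism accurate against adaptive analysts, and prove that a loss of $\sqrt{\log N}/\log\log N$ is necessary. Their benchmark is the factorization norm of the entire workload. On a small dataset this norm can exceed the number of records, so the guarantee can be vacuous precisely where SVT is most useful.

This leaves the following questions.

1. Can one interactive mechanism compete with all offline mechanisms, for every workload and every dataset size?
2. What is the true dependence of the loss on $N$?
3. Is SVT enough for this, without a search over exponentially many datasets?
4. What can be said when the universe is infinite?

The answer to the first and third questions is yes. The loss is $\sqrt{\log N}$, up to logarithms of $k$ and $1/\delta$. For counting queries, $\log N$ can be replaced by a Littlestone dimension, whose square root is also necessary. In terms of rates, this answers the questions of Zhu and Wang [2020] for linear queries: no alternative improves on SVT by more than this factor.

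**A remark on novelty.** Two ingredients are new, to our knowledge. One is an online factorization that loses only $\sqrt{\log N}$ and can be restarted $\log N$ times at no further loss (Lemma 10). The other is a mistake bound for entropy-regularized least squares that adapts to the geometry of the queries (Lemma 12).

Several other ideas are borrowed:

- Online factorization, and controlling the average column norm through an online semidefinite program, come from Nikolov et al. [2026].
- The orthogonal layers in Lemma 11 are the idea of Nikolov and Tang [2026]. Proposition 8 is a version of their lower bound.
- Lemma 9 is a Renyi form of individual charging [Kaplan et al., 2021, Feldman and Zrnic, 2021, Cohen and Lyu, 2023, Nikolov and Tang, 2026].
- Theorem 6 belongs to the line of reconstruction bounds of Muthukrishnan and Nikolov [2012] and Nikolov et al. [2013].

We prove each of these in the form we use.

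**Symbols and notation.** The universe $\mathcal X$ has $N\ge2$ elements. A dataset $D$ has a histogram $h\in\mathbb Z_{\ge0}^{\mathcal X}$ with $\|h\|_1\le n$. For $f\in\mathbb R^{\mathcal X}$ we write $f(D)=\langle f,h\rangle$, so errors are measured in counts. A query is a vector in $[-1,1]^{\mathcal X}$, and $Q_t$ is the matrix with rows $q_1,\dots,q_t$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{S_p}$ for the Schatten $p$-(quasi)norm, and $\preceq$ for the semidefinite order. Throughout, $k\ge2$, $\epsilon\in(0,1]$ and $\delta,\beta\in(0,1/2]$.

## 2 Preliminary

### 2.1 Differential privacy: approximate and Renyi

Two datasets are neighbors if one is obtained from the other by adding a record.

**Definition 1** ([Dwork et al., 2006, Mironov, 2017]). Let $P,P'$ be the laws of the transcript on two neighbors, in either order, against any analyst. A mechanism is $(\epsilon,\delta)$-DP if always $P(E)\le e^\epsilon P'(E)+\delta$. It is $(\alpha,\rho)$-RDP if always $\mathbb E_{P'}[(dP/dP')^\alpha]\le e^{(\alpha-1)\rho}$.

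**Lemma 2** ([Mironov, 2017]). *$(\alpha,\rho)$-RDP implies $\big(\rho+\frac{\ln(1/\delta)}{\alpha-1},\delta\big)$-DP.*

### 2.2 The optimal error of a workload

**Definition 3.** $\mathrm{opt}(Q,n,\epsilon,\delta)$ is the infimum of all $E$ for which some $(\epsilon,\delta)$-DP algorithm, knowing $Q$, outputs $a$ with $\Pr[\|a-Qh\|_\infty\le E]\ge0.9$ on every dataset of size at most $n$.

**Definition 4.** $\gamma_2(A)$ is the minimum, over factorizations $A=UV$, of the largest row norm of $U$ times the largest column norm of $V$. We let $\Gamma_m(Q)$ be the maximum of $\gamma_2(A)$ over matrices $A$ formed from at most $m$ rows of $Q$.

Taking $U=I$ shows $\Gamma_m(Q_t)\le\sqrt{\min(m,t)}$. We use the dual formula [Lee et al., 2008]

$$\gamma_2(A)=\max\big\{\|\Lambda^{1/2}AW^{1/2}\|_{S_1}:\ \Lambda,W\succeq0\text{ diagonal},\ \operatorname{tr}\Lambda=\operatorname{tr}W=1\big\}.\tag{1}$$

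### 2.3 Sparse vector techniques

Our mechanism reads the data only through the following check, which has a fixed noise scale $\sigma$. A call that does not return $\perp$ is a *hit*.

> **Algorithm 1** $\mathsf{Screen}(f,g,T)$
>
> **Input:** a function $f\in\mathbb R^{\mathcal X}$, a guess $g$, a threshold $T$.
>
> 1. Draw a standard logistic variable $\nu$ and a standard normal variable $\zeta$.
> 2. If $|f(D)-g|+\sigma\nu\ge T$, return $f(D)+\sigma\zeta$. Otherwise return $\perp$.

## 3 Main results

The mechanism, Algorithm 3 below, uses the parameters

$$L=1+\lceil\log_2k\rceil,\qquad B=1+\lfloor16\ln(N+1)\rfloor,\qquad \alpha=1+\tfrac{2}{\epsilon}\ln\tfrac1\delta,$$

$$\sigma=4\alpha L\sqrt B,\qquad \eta=\sigma\ln\frac{4k(L+1)}{\beta},\qquad S=40\eta\sqrt L,\qquad m=\Big\lceil\frac{2Ln}{S}\Big\rceil .$$

These satisfy

$$S=O\Big(\frac{\sqrt{\log N}}{\epsilon}\,\log^{3/2}k\,\log\frac k\beta\,\log\frac1\delta\Big),\qquad m\le\Big\lceil\frac{\epsilon n}{160\sqrt B}\Big\rceil.\tag{2}$$

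**Theorem 5** (Upper bound). *Algorithm 3 is $(\epsilon,\delta)$-DP. For every dataset of size at most $n$ and every adaptive analyst, with probability at least $1-\beta$ it answers all $k$ queries and*

$$|a_t-q_t(D)|\le 4S\max\{1,\Gamma_m(Q_t)\}\qquad\text{for all }t\le k .$$

**Theorem 6** (Offline lower bound). *If $\delta\le\epsilon/100$ and $\epsilon n\ge12$, then every workload satisfies*

$$\mathrm{opt}(Q,n,\epsilon,\delta)\ge\frac{\Gamma_{\lfloor\epsilon n/12\rfloor}(Q)}{240\,\epsilon}.$$

By (2), $m\le\lfloor\epsilon n/12\rfloor$ whenever $\epsilon n\ge12$. Also, $\Gamma_m(Q)\ge1$ if $Q$ has an entry $\pm1$, as every nonzero counting workload does. The two theorems therefore give the main conclusion.

**Corollary 7** (SVT competes with every mechanism). *Let $\delta\le\epsilon/100$ and $\epsilon n\ge12$. With probability at least $1-\beta$, for every $t$ such that $Q_t$ has an entry $\pm1$,*

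$$|a_t-q_t(D)|\le O\Big(\sqrt{\log N}\,\log^{3/2}k\,\log\frac k\beta\,\log\frac1\delta\Big)\cdot\mathrm{opt}(Q_t,n,\epsilon,\delta).$$

The ratio does not depend on $n$. The mechanism is told nothing about the queries in advance, while the benchmark is tailored to those actually asked.

For the converse, consider complete binary trees whose internal nodes are counting queries. Call such a tree *shattered* if every root-to-leaf path is followed by some $x\in\mathcal X$, where $x$ takes branch $q(x)$ at node $q$. The *Littlestone dimension* of a query class is the largest depth of a shattered tree of its queries.

**Proposition 8** (The square root is necessary). *Suppose a class has a shattered tree of depth $d$, where $16\le d\le k$. Let $\delta\le\epsilon/100$ and $n\ge101\cdot2^d/\epsilon$. Suppose an online $(\epsilon,\delta)$-DP mechanism has maximum error at most $E$, with probability $0.9$, for every dataset of size at most $n$ and every fixed sequence from the class. Then $E\ge\sqrt d/(160\epsilon)$.*

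**Remark** (Tightness). Binary search gives a shattered tree of threshold queries with $d=k=\log_2N$. Offline, any $k$ thresholds can be answered with error $\mathrm{polylog}(k)/\epsilon$ [Dwork et al., 2010]. So the exponent of $\log N$ in Corollary 7 is optimal, even for non-adaptive analysts.

### 3.1 RDP analysis with individual charges

The usual analysis of SVT charges for the number of hits. We charge each record for its squared contribution to them.

**Lemma 9.** *Suppose a mechanism reads $D$ only through a bounded number of adaptively chosen calls to $\mathsf{Screen}$. Suppose that in every possible run,*

$$\sum_{\text{hits}}f(x)^2\le\Delta^2\quad\text{for every }x\in\mathcal X .$$

*Then it is $\big(\alpha,\frac{3\alpha\Delta^2}{2\sigma^2}\big)$-RDP for every order $1<\alpha\le\sigma/(2\Delta)$.*

### 3.2 Factorized SVT

The mechanism runs in *phases*. Each phase has a guess $\gamma\in\{1,2,\dots,2^{L-1}\}$ for $\Gamma_m$ and consists of at most $B$ *blocks*. A block ends after $m$ wrong guesses of query answers. Only these $m$ queries are added to its factorization, which is why the error depends on $\Gamma_m$ and not on $\gamma_2(Q_k)$. There are three components.

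**Online factorization.** Each element has a weight $w(x)$, initially $1$ and *never reset*. Let $W=\operatorname{diag}(w)$. A block maintains $N\times N$ matrices $Y,C\succeq0$, initially zero, and a feature matrix $R$, initially with no rows. Define

$$G(W,Y)=W^{-1/2}\big(W^{1/2}YW^{1/2}\big)^{1/2}W^{-1/2}.$$

> **Algorithm 2** $\mathsf{Extend}(q)$
>
> 1. While $qq^{\mathsf T}\not\preceq4\gamma^2C$:
>    - Write $G_\lambda=G(W,Y+\lambda qq^{\mathsf T})$. Find the least $\lambda>0$ such that $qq^{\mathsf T}\preceq4\gamma^2G_\lambda$ or $\max_x(G_\lambda-G_0)_{xx}=1$. Let $H=G_\lambda-G_0$.
>    - Set $Y\leftarrow Y+\lambda qq^{\mathsf T}$, $\ C\leftarrow C+H$, and $w(x)\leftarrow2^{H_{xx}}w(x)$ for all $x$.
>    - If $\operatorname{tr}W$ exceeds twice its value at the start of the block, **fail**.
> 2. Return $\ell$ and $r$ such that $q=2\gamma(R^{\mathsf T}\ell+r)$, $\ \|\ell\|\le1$, and $R^{\mathsf T}R+rr^{\mathsf T}\preceq C$.

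A call is either *discarded*, which undoes its changes, or *kept*, in which case $r$ becomes a new row of $R$.

**Lemma 10.** *$\mathsf{Extend}$ is well defined and terminates. Let $A$ consist of $q$ and the queries kept so far in the block. If $\gamma\ge\gamma_2(A)$, the call does not fail.*

**Remark** (Why the logarithms add). The squared features of $x$, summed over all blocks, are at most $\log_2w(x)$. After $b$ blocks this is at most $\log_2N+b$. Fresh weights in each block would give $b\log N$. With $b=1$ we obtain an online factorization of value $O(\gamma\sqrt{\log N})$ from any known bound $\gamma\ge\gamma_2(Q_k)$.

**Layered estimates.** A block keeps a public estimate $y$ of $Rh$. It also splits the space containing $y$ into orthogonal subspaces $V_0,\dots,V_L$, with projections $P_0,\dots,P_L$. A direction in which $y$ is found inaccurate is measured again and moved up one layer. When $R$ gains a row, existing vectors are padded with a zero.

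**The learner.** Add to $\mathcal X$ a dummy element on which all queries vanish, and let $p_0$ be uniform on the enlarged set. Put $\tau=\gamma S$. After receiving examples $(\bar q_1,\bar a_1),\dots,(\bar q_i,\bar a_i)$ in the current phase, the learner holds the distribution $p_i$ that minimizes

$$\Phi_i(p)=m\,\mathrm{KL}(p\,\|\,p_0)+\frac1{\tau^2}\sum_{s\le i}\big(n\langle\bar q_s,p\rangle-\bar a_s\big)^2 .$$

This is a standard regularized maximum-entropy estimator [Dudík et al., 2007].

We now assemble the components. Starting a block resets $Y,C,R,y$ and the layers. Starting a phase resets the learner and starts a block. To *escalate* is to double $\gamma$ and start a phase; if $\gamma$ would exceed $2^{L-1}$, the mechanism stops.

> **Algorithm 3** Factorized SVT
>
> Set $w\equiv1$ and $\gamma=1$, and start a phase. For each query $q_t$:
>
> 1. Run $\mathsf{Extend}(q_t)$. Whenever it fails, discard the call, escalate and retry. Let $(\ell,r)$ be the result.
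> 2. For $j=0,\dots,L-1$ in turn, if $P_j\ell\ne0$:
>    - Let $u=P_j\ell/\|P_j\ell\|$ and call $\mathsf{Screen}(R^{\mathsf T}u,\langle u,y\rangle,3\eta)$.
>    - If it returns a value $z$, move $u$ from $V_j$ to $V_{j+1}$ and set $y\leftarrow y+(z-\langle u,y\rangle)u$.
> 3. Let $g=n\langle q_t,p\rangle$, where $p$ is the learner's distribution. Call $\mathsf{Screen}\big(r,\frac g{2\gamma}-\langle\ell,y\rangle,\frac S2+2\eta\big)$.
> 4. If it returns $\perp$, **output** $a_t=g$ and discard the call to $\mathsf{Extend}$.
> 5. If it returns a value $z$:
>    - **Output** $a_t=2\gamma(\langle\ell,y\rangle+z)$ and give $(q_t,a_t)$ to the learner.
>    - Keep the call to $\mathsf{Extend}$, append $z$ to $y$, and add the new coordinate direction to $V_0$.
>    - If $R$ now has $m$ rows, end the block. Escalate if it was the $B$-th block of the phase, and otherwise start a block.

Let $\mathcal E$ be the event that $|\sigma\nu|\le\eta$ and $|\sigma\zeta|\le\eta$ in every call to $\mathsf{Screen}$.

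**Lemma 11.** *On $\mathcal E$, we have $|\langle\ell,y-Rh\rangle|\le4\eta\sqrt L$ after Step 2.*

**Lemma 12** (Mistake bound). *Suppose the learner receives $b$ consecutive groups of $m\le k$ examples, and the queries in each group have $\gamma_2$ norm at most $\gamma$. Suppose $\tau\ge2Ln\gamma/m$, and that for all $i$,*

$$|n\langle\bar q_i,p_{i-1}\rangle-\bar a_i|\ge\tau,\qquad|\bar a_i-\bar q_i(D)|\le\tau/4 .$$

*Then $b\le16\ln(N+1)$.*

Appendix B proves Lemmas 9–12 and derives Theorem 5 from them.

### 3.3 Application to infinite universes

**Theorem 13.** *Suppose the queries come from a known class of counting queries, on any universe, with Littlestone dimension $d\ge1$. Then some mechanism satisfies Theorem 5 and Corollary 7 with $N$ replaced by $(k+1)^d$. Its error is thus within a factor $\sqrt d\cdot\mathrm{polylog}(k,1/\beta,1/\delta)$ of the offline optimum.*

By Proposition 8, error of order $\sqrt{\min(d,k)}/\epsilon$ is unavoidable for every such class on large datasets, once $\min(d,k)\ge16$.

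## 4 Examples and discussion

The table applies Theorem 5 to several workloads. It omits logarithms of $k$, $1/\beta$ and $1/\delta$, and assumes $\epsilon n\ge\sqrt{\log N}$. The mechanism is the same in every row.

| Queries actually asked | Bound on $\Gamma_m$ | Error |
|---|---|---|
| Arbitrary | $\sqrt m$ | $(\log N)^{1/4}\sqrt{n/\epsilon}$ |
| Any counting workload | $\gamma_2(Q_k)$ | $\gamma_2(Q_k)\sqrt{\log N}/\epsilon$ |
| Halfspaces in $\mathbb R^d$, fixed $d$ | $m^{\frac12-\frac1{2d}}$ | $n^{\frac12-\frac1{2d}}\big(\sqrt{\log N}/\epsilon\big)^{\frac12+\frac1{2d}}$ |

The first row is the rate of PMW. The second is the guarantee of Nikolov and Tang [2026] with the optimal power of $\log N$. The third can be polynomially smaller than both.

To obtain the third row, use $\gamma_2(A)\le O(\log m)\max|\det A'|^{1/j}$, where the maximum is over $j\times j$ submatrices $A'$ of an $m$-row matrix $A$ [Matoušek et al., 2020]. Each such term is at most twice the hereditary discrepancy of $A'$ [Lovász et al., 1986]. For halfspaces this is $O(j^{1/2-1/(2d)})$ [Matoušek, 1995].

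**Computation.** Each round takes $\mathrm{poly}(N,\log k)$ scalar searches and matrix operations, and one convex minimization in $N+1$ variables. As with PMW, the cost is polynomial in $N$ and not in $\log N$. We assume exact arithmetic.

**Limitations.** The constants and logarithmic factors are large, and we report no experiments. The benchmark is specific to the workload but worst-case over datasets. Proposition 8 uses large datasets, so a better ratio may be possible when $n$ is polynomial in $\log N$.

## 5 Conclusion

For linear queries, the weakness of classical SVT lies in which statistics it checks. Checking residuals of an online factorization brings it within $\sqrt{\log N}\cdot\mathrm{polylog}(k,1/\delta)$ of every private algorithm. The offline, online and adaptive models of Bun et al. [2017] therefore have the same optimal error up to this factor, for small datasets as well as large ones.

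## A Standard facts

**(F1)** $G(W,Y)$ is the matrix geometric mean of $W^{-1}$ and $Y$. In the semidefinite order, it is nondecreasing in $Y$ and nonincreasing in $W$ [Bhatia, 2007, Chapter 4].

**(F2)** The inequalities of Hölder and Rotfel'd give $\|MM'\|_{S_{2/3}}\le\|M\|_{S_1}\|M'\|_{S_2}$ and $\|M+M'\|_{S_{2/3}}^{2/3}\le\|M\|_{S_{2/3}}^{2/3}+\|M'\|_{S_{2/3}}^{2/3}$ [Bhatia, 1997].

**(F3)** For finitely many $z_x\in\mathbb R^j$ there are $s_x\ge0$, at most $4j$ of them nonzero, with $\sum z_xz_x^{\mathsf T}\preceq\sum s_xz_xz_x^{\mathsf T}\preceq9\sum z_xz_x^{\mathsf T}$ [Batson et al., 2012].

**(F4)** Let $\delta\le\epsilon/100$ and $\kappa=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Any test between the outputs of an $(\epsilon,\delta)$-DP mechanism on $h$ and on $h+\kappa e_x$ has error probabilities with $\pi_0+\pi_1\ge1/2$. Indeed, group privacy makes the outputs $(1,0.03)$-indistinguishable. Adding $1-\pi_0\le e\pi_1+0.03$ and $1-\pi_1\le e\pi_0+0.03$ gives the claim.

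## B Proof of Theorem 5

### B.1 Proof of Lemma 9

Let $D,D'$ differ in the record $x$, and include all outputs of $\mathsf{Screen}$ in the transcript. Condition on the past and consider one call. Any call may hit, so $|f(x)|\le\Delta$.

Let $\psi(s)=\ln(1+e^s)$. Under $D'$ the hit indicator $o$ has law $e^{os-\psi(s)}$, where $s=(|f(D')-g|-T)/\sigma$. Under $D$ the parameter is $s+b$, with $|b|\le|f(x)|/\sigma\le1/(2\alpha)$. Put $a=\alpha(\alpha-1)b^2\le1/4$ and $\pi=\psi'(s+\alpha b)$. Direct substitution gives

$$\sum_{o\in\{0,1\}}P(o)^\alpha P'(o)^{1-\alpha}e^{-ao}=e^{\psi(s+\alpha b)-\alpha\psi(s+b)+(\alpha-1)\psi(s)}\big(1-\pi(1-e^{-a})\big).\tag{3}$$

By the mean value theorem for divided differences, the exponent equals $a\psi''(\xi)/2$ for some $\xi$ between $s$ and $s+\alpha b$. Since $\psi''\le\psi'$ and $\ln\psi'$ is 1-Lipschitz, the exponent is at most $\frac{\sqrt e}2a\pi\le\frac78a\pi$. Also $1-e^{-a}\ge\frac78a$, so the last factor is at most $e^{-7a\pi/8}$. Hence (3) is at most $1$.

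On a hit, the Gaussian release multiplies the $\alpha$-th moment of the likelihood ratio by $\exp\big(\alpha(\alpha-1)f(x)^2/(2\sigma^2)\big)$. It follows that

$$\Big(\frac{dP}{dP'}\Big)^\alpha\exp\Big(-\frac{3\alpha(\alpha-1)}{2\sigma^2}\sum_{\text{hits so far}}f(x)^2\Big)$$

is a supermartingale under $P'$ that starts at $1$. The sum never exceeds $\Delta^2$, which proves the lemma. ∎

### B.2 Proof of Lemma 10

We maintain two invariants: $C\succeq G(W,Y)$ and $C\succeq R^{\mathsf T}R$. Both hold when a block starts.

*The loop is well defined.* By the first invariant, neither stopping condition holds at $\lambda=0$. Both conditions are closed. The first holds for large $\lambda$, because (F1) gives $G_\lambda\succeq\sqrt\lambda\,qq^{\mathsf T}/\|W^{1/2}q\|$. So a least $\lambda>0$ exists, and it gives $H\succeq0$ with all $H_{xx}\le1$.

After the update, $C\succeq G_\lambda$. Raising $W$ only lowers $G$, so the first invariant persists. Each iteration either ends the loop or doubles a weight. Since $\operatorname{tr}W$ is capped, the loop terminates.

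*Step 2 is possible.* Let $K=(C-R^{\mathsf T}R)^{1/2}$. Since $qq^{\mathsf T}/(4\gamma^2)\preceq R^{\mathsf T}R+K^2$, we can write $q/(2\gamma)=R^{\mathsf T}\ell+Kv$ with $\|\ell\|^2+\|v\|^2\le1$. Take $r=Kv$. Then $rr^{\mathsf T}\preceq K^2$, which also preserves the second invariant.

*There is no failure.* Consider the potential

$$F=\operatorname{tr}\big(WG(W,Y)\big)=\operatorname{tr}\big(W^{1/2}YW^{1/2}\big)^{1/2}=\operatorname{tr}\big(Y^{1/2}WY^{1/2}\big)^{1/2}.$$

It is zero at the start of the block, and the last expression shows that raising $W$ cannot decrease it.

Fix an iteration. Put $c=W^{1/2}q$ and $M_\mu=W^{1/2}YW^{1/2}+\mu cc^{\mathsf T}$. For $0<\mu<\lambda$, the range of $M_\mu$ is constant and contains $c$, and $cc^{\mathsf T}\not\preceq4\gamma^2M_\mu^{1/2}$. With inverses taken on that range,

$$\frac{d}{d\mu}\operatorname{tr}M_\mu^{1/2}=\tfrac12c^{\mathsf T}M_\mu^{-1/2}c>2\gamma^2 .$$

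So the update of $Y$ raises $F$ by at least $2\gamma^2\lambda$. This increase equals $\sum_xw(x)H_{xx}$. It is therefore at least the increase of $\operatorname{tr}W$, since $2^z-1\le z$ on $[0,1]$.

Now sum over the iterations of the kept calls and of the current call. Write $Y=A^{\mathsf T}\Lambda A$ with $\Lambda$ diagonal, and let $Z$ be the value of $\operatorname{tr}W$ at the start of the block. We get

$$F\ge2\gamma^2\operatorname{tr}\Lambda,\qquad F\ge\operatorname{tr}W-Z .$$

If $\gamma_2(A)\le\gamma$, then (1) gives

$$F=\|\Lambda^{1/2}AW^{1/2}\|_{S_1}\le\gamma\sqrt{\operatorname{tr}\Lambda\cdot\operatorname{tr}W}\le\sqrt{F\operatorname{tr}W/2}.$$

Thus $F\le\operatorname{tr}W/2$, and so $\operatorname{tr}W\le2Z$. ∎

### B.3 Proof of Lemma 11

Fix a block, and let $d_j$ count the directions that have entered $V_j$ so far. Directions move only upward, so the entrants to $V_j$ span $V_j\oplus\dots\oplus V_L$. Each new entrant is orthogonal to this span. Hence the entrants $u_1,\dots,u_{d_j}$ are orthonormal.

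Each $u_i$ was measured on entry with an error $e_i$ of size at most $\eta$. Let $\xi_j=\sum_ie_iu_i$. Every update preserves the identity $P_j(y-Rh)=P_j\xi_j$.

On $\mathcal E$, a hit in direction $u\in V_j$ requires $|\langle u,\xi_j\rangle|\ge2\eta$. Later entrants are orthogonal to $u$, so they do not change this inner product. The hit directions are the entrants to $V_{j+1}$, and so are orthonormal. Bessel's inequality gives

$$4\eta^2d_{j+1}\le\|\xi_j\|^2\le\eta^2d_j .$$

Therefore $d_L\le k/4^L<1$, and $V_L=\{0\}$.

After layer $j$ is processed, either $P_j\ell=0$ or its test returned $\perp$. In both cases $|\langle P_j\ell,y-Rh\rangle|\le4\eta\|P_j\ell\|$. The rest of Step 2 changes neither $V_j$ nor $P_jy$. Summing over $j$ and using $\sum_{j<L}\|P_j\ell\|\le\sqrt L$ finishes the proof. ∎

### B.4 Proof of Lemma 12

Let $\phi_i=\Phi_i(p_i)$, so that $\phi_0=0$. First-order optimality of $p_i$ gives, for every distribution $p$,

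$$\Phi_i(p)\ge\phi_i+m\,\mathrm{KL}(p\,\|\,p_i)+\frac{n^2}{\tau^2}\sum_{s\le i}\langle\bar q_s,p-p_i\rangle^2 .\tag{4}$$

We claim that each group raises $\phi$ by at least $m/8$. Consider the group $i_0+1,\dots,i_0+m$, and suppose instead that $J=\phi_{i_0+m}-\phi_{i_0}<m/8$.

*Step 1: the iterates have a small common envelope.* Let $\omega(x)=\max_{i_0\le i\le i_0+m}p_i(x)$ and $\Omega=\operatorname{diag}(\omega)$. All these values are positive. For $i<j$, (4) gives

$$\|\sqrt{p_j}-\sqrt{p_i}\|^2\le\mathrm{KL}(p_j\,\|\,p_i)\le(\phi_j-\phi_i)/m.$$

We apply the classical Rademacher–Menshov argument. Each initial segment of the group is a disjoint union of dyadic intervals, at most one of each length, and there are at most $L$ lengths. For a fixed length, let $\chi(x)^2$ be the sum of the squared increments of $\sqrt{p(x)}$ over the dyadic intervals of that length. Telescoping gives $\|\chi\|^2\le J/m$.

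Pointwise, $\sqrt\omega$ is at most $\sqrt{p_{i_0}}$ plus the sum of these functions $\chi$. Hence

$$\sqrt{2\operatorname{tr}\Omega}\le\sqrt2\big(1+L/\sqrt8\big)\le2L.\tag{5}$$

*Step 2: a nearly triangular matrix.* Let $A$ have the queries of the group as rows. Let $\Pi$ have the columns $p_j-p_{j-1}$ for $j$ in the group. Put $M=nA\Pi$, an $m\times m$ matrix.

Let $U$ be upper triangular, with $U_{sj}=M_{sj}$ for $s<j$ and $U_{jj}=n\langle\bar q_j,p_j\rangle-\bar a_j$. Then $M-U$ is lower triangular, with diagonal entries $\bar a_j-n\langle\bar q_j,p_{j-1}\rangle$. So $|\det(M-U)|\ge\tau^m$. The AM–GM inequality for singular values gives

$$\|M-U\|_{S_{2/3}}^{2/3}\ge m\tau^{2/3}.\tag{6}$$

*Step 3: both $M$ and $U$ are small.* We have $\phi_j=\Phi_{j-1}(p_j)+U_{jj}^2/\tau^2$. Applying (4) and summing over the group gives

$$m\sum_j\mathrm{KL}(p_j\,\|\,p_{j-1})+\|U\|_{S_2}^2/\tau^2\le J.\tag{7}$$

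By (F2), with the identity as the first factor, $\|U\|_{S_{2/3}}\le m\tau\sqrt J$.

Next, Taylor's theorem gives $v\ln(v/v')-v+v'\ge(v-v')^2/(2\max\{v,v'\})$. Together with (7), this yields $\|\Omega^{-1/2}\Pi\|_{S_2}^2\le2J/m$. By (1), $\|A\Omega^{1/2}\|_{S_1}\le\gamma\sqrt{m\operatorname{tr}\Omega}$. Now (F2) and (5) give

$$\|M\|_{S_{2/3}}\le n\gamma\sqrt{2J\operatorname{tr}\Omega}\le2Ln\gamma\sqrt J\le m\tau\sqrt J.$$

Combining these bounds with (6) and (F2), we get $m\tau^{2/3}\le2(m\tau)^{2/3}J^{1/3}$. This says $J\ge m/8$, a contradiction, so the claim holds.

Finally, let $p^*$ equal $h/n$ on $\mathcal X$, with the remaining mass on the dummy element. Then

$$bm/8\le\phi_{bm}\le\Phi_{bm}(p^*)\le m\ln(N+1)+bm/16 ,$$

so $b\le16\ln(N+1)$. ∎

### B.5 Completing the proof

*Privacy.* Consider any run, whether or not $\mathcal E$ holds. It has at most $LB$ blocks, and each at most doubles $\operatorname{tr}W$. Let $R(x)$ be column $x$ of a block's final feature matrix. Then

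$$\sum_{\text{blocks}}\|R(x)\|^2\le\sum_{\text{blocks}}C_{xx}=\log_2w(x)\le\log_2N+LB\le2LB .$$

Within a block, the hits in Step 3 contribute exactly $\|R(x)\|^2$ to $\sum_{\text{hits}}f(x)^2$. The hits in any one layer use orthonormal directions, so they contribute at most $\|R(x)\|^2$. Thus

$$\sum_{\text{hits}}f(x)^2\le(L+1)\cdot2LB\le4L^2B.$$

Apply Lemma 9 with $\Delta=2L\sqrt B=\sigma/(2\alpha)$. The mechanism is $(\alpha,\frac3{8\alpha})$-RDP, and $\frac3{8\alpha}\le\epsilon/2$. Lemma 2 then gives $(\epsilon,\delta)$-DP.

*Accuracy.* There are at most $k(L+1)$ calls to $\mathsf{Screen}$. For $z\ge2$, each of $|\nu|$ and $|\zeta|$ exceeds $z$ with probability at most $2e^{-z}$. So $\Pr[\mathcal E]\ge1-\beta$. Assume $\mathcal E$. The remaining argument is deterministic, so it covers adaptive analysts.

If Step 3 returns $\perp$, Lemma 11 gives

$$|a_t-q_t(D)|\le2\gamma\big(S/2+3\eta+4\eta\sqrt L\big)\le2\gamma S.$$

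If it returns a value $z$, then

$$|a_t-q_t(D)|\le2\gamma\big(4\eta\sqrt L+\eta\big)\le\tau/4,\qquad |a_t-g|=2\gamma\Big|z-\Big(\frac g{2\gamma}-\langle\ell,y\rangle\Big)\Big|\ge\tau .$$

So the learner's examples meet the two conditions of Lemma 12. The choice of $m$ ensures $\tau\ge2Ln\gamma/m$.

Suppose $\gamma\ge\Gamma_m(Q_t)$ during round $t$. By Lemma 10, $\mathsf{Extend}$ does not fail. By Lemma 12, the phase cannot complete $B$ blocks. Hence escalation in round $t$ requires $\gamma<\Gamma_m(Q_t)\le\sqrt k\le2^{L-1}$.

It follows that the mechanism never stops early, and that $\gamma\le\max\{1,2\Gamma_m(Q_t)\}$ throughout round $t$. The error is at most $2\gamma S$, which proves the theorem. ∎

## C Other proofs of technical results

*Proof of Theorem 6.* Let $A$ consist of $j\le\epsilon n/12$ rows of $Q$, and denote its columns by $A_x$. Choose $\Lambda$ and $W=\operatorname{diag}(w_x)$ attaining (1). Since the nuclear and operator norms are dual, there are vectors $o_x\in\mathbb R^j$ with $\sum_xo_xo_x^{\mathsf T}\preceq I$ and

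$$\sum_xv_x\ge\gamma_2(A),\qquad\text{where }v_x=\sqrt{w_x}\,|\langle o_x,\Lambda^{1/2}A_x\rangle| .$$

Apply (F3) to the vectors $(o_x,\sqrt{w_x},\sqrt{v_x})$ and read off the diagonal blocks. This gives weights $s_x$, supported on a set $\mathcal T$ of size at most $4(j+2)\le12j$, such that

$$\sum s_xo_xo_x^{\mathsf T}\preceq9I,\qquad\sum s_xw_x\le9,\qquad\sum s_xv_x\ge\gamma_2(A).$$

Draw $h_x\in\{0,\kappa\}$ independently and uniformly for $x\in\mathcal T$, and set the other entries to zero. Then $\|h\|_1\le n$. Take a mechanism with error $E$ in the sense of Definition 3. Let $Z$ be its error vector on the rows of $A$, and let $\mathcal A$ be the event $\|Z\|_\infty\le E$.

Fix $x\in\mathcal T$. Given the other entries of $h$, project the output on $\Lambda^{1/2}o_x$ and guess the value of $h_x$ whose noiseless projection is nearer. The guess is wrong only if

$$|\langle o_x,\Lambda^{1/2}Z\rangle|\ge\tfrac\kappa2|\langle o_x,\Lambda^{1/2}A_x\rangle|.$$

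By (F4) it is wrong with probability at least $1/4$. Since $\Pr[\mathcal A]\ge0.9$,

$$\mathbb E\big[\mathbf 1_{\mathcal A}\sqrt{w_x}\,|\langle o_x,\Lambda^{1/2}Z\rangle|\big]\ge0.075\,\kappa v_x .$$

Multiply by $s_x$ and sum over $x$. On $\mathcal A$, Cauchy–Schwarz bounds the resulting sum inside the expectation by $3\cdot3\|\Lambda^{1/2}Z\|\le9E$. Hence $E\ge\kappa\gamma_2(A)/120\ge\gamma_2(A)/(240\epsilon)$. ∎

*Proof of Proposition 8.* Fix one element for each leaf of the tree. Draw $x$ uniformly from these $2^d$ elements and ask the queries along its path. The signs $s_t=2q_t(x)-1$ are independent and uniform, and $q_t$ depends only on $s_1,\dots,s_{t-1}$.

Independently, give each of the $2^d$ elements a uniform count in $\{0,\dots,100\kappa-1\}$. Call this histogram $h$, and let $h'=h+\kappa e_x$. Both have size at most $n$. For answers $a_t$ and a histogram $\tilde h$, define

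$$U(\tilde h)=\sum_{t\le d}s_t\big(a_t-\langle q_t,\tilde h\rangle\big).$$

First run the mechanism on $h$. The sign $s_t$ is independent of everything the mechanism has seen up to its $t$-th answer. With the errors clipped to $[-E,E]$, the sum $U(h)$ is therefore a martingale with second moment at most $dE^2$. So $|U(h)|\le10E\sqrt d$ with probability at least $0.89$.

Now run it on $h'$. The laws of $(x,h')$ and $(x,h)$ are at total variation distance $0.01$, so $|U(h')|\le10E\sqrt d$ with probability at least $0.88$. In this run, $U(h)=U(h')+\kappa\sum_tq_t(x)$. By Hoeffding's inequality, $\sum_tq_t(x)\ge d/4$ with probability at least $1-e^{-d/8}\ge0.86$.

If $\kappa d/4>20E\sqrt d$, the test $U(h)>10E\sqrt d$ has total error at most $0.11+0.12+0.14<1/2$. This contradicts (F4), applied for each fixed $(x,h)$. Hence $E\ge\kappa\sqrt d/80\ge\sqrt d/(160\epsilon)$. ∎

*Proof of Theorem 13.* We use the experts of Ben-David et al. [2009]. There is one expert for each set $I\subseteq[k]$ with $|I|\le d$, so there are at most $(k+1)^d$. Duplicate some so that there are exactly this many.

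Each expert keeps a nonempty subset of $\mathcal X$, initially all of it. The query $q_t$ splits this subset in two. The expert selects the part of larger Littlestone dimension, with ties broken in a fixed way and the empty set given dimension $-1$. If $t\in I$ and the other part is nonempty, it selects that part instead. Its value on $q_t$ is the corresponding bit.

Along any query sequence, each expert agrees with some element of $\mathcal X$. Conversely, selecting the non-preferred part strictly lowers the dimension, so each element agrees with some expert. The query matrices on the experts and on $\mathcal X$ thus have the same distinct columns, and hence the same $\Gamma_m$.

Run Algorithm 3 with the experts as its universe. Since $r=q/(2\gamma)-R^{\mathsf T}\ell$, every screened function is, by induction, an explicit linear combination of queries already received. It can therefore be evaluated on $D$.

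In any run, each record takes the same values as some expert on all screened functions. The bound on $\sum_{\text{hits}}f(x)^2$ then holds for every record, which gives privacy. Replacing the records by matching experts also gives a histogram to which the deterministic accuracy argument applies. ∎
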